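# Neural Tangent Kernels at Half-Stable Criticality: The Expansion Parameter Is Depth Cubed over Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-width effects in critically initialized networks of depth $L$ and width $n$ are commonly taken to be governed by $L/n$. We prove that this fails in the half-stable universality class, which contains GeLU. There the governing parameter is $\lambda=L^3/n$, and we solve the limit at fixed $\lambda$ without expanding in $1/n$. The preactivation variance converges to a Riccati diffusion that explodes in finite time. Before the explosion, the Gram matrix of the neural tangent kernel (NTK) converges to an explicit random functional of this diffusion. At any sufficiently large fixed width, the mean NTK of a critical GeLU network grows exponentially with depth, although the $1/n$ expansion is stable order by order. Finally, we compute the NTK after one gradient step on one example. For GeLU it changes by a label-dependent factor of order one if and only if $\lambda>0$.

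## 1 Introduction

Gradient descent moves the outputs of a network $f$ along its neural tangent kernel $\widehat\Theta(x,x')=\nabla f(x)\cdot\nabla f(x')$. At infinite width this kernel is deterministic and frozen (Jacot et al., 2018). At finite width it fluctuates and evolves, and both effects can be expanded in $1/n$ (Dyer & Gur-Ari, 2020; Roberts et al., 2022).

Guillen et al. (2025) organized this expansion into Feynman diagrams. They used the diagrams to show that tuning the infinite-width network to criticality removes exponential depth dependence from the NTK statistics at every order. This leaves open whether the network itself is stable. One would like to know how deep a critical network of width $n$ can be, and what its NTK does at that depth.

For the universality classes of ReLU and tanh, the relevant depth is $L\sim n$. The remaining class of Roberts et al. (2022) consists of activations such as GeLU and Swish, whose critical variance is a half-stable fixed point $K^\star>0$. We show that the answer for this class is $L\sim n^{1/3}$.

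The mechanism is as follows. At criticality nothing pulls the variance back to $K^\star$ at linear order, so over $L$ layers it wanders by $\sqrt{L/n}$. Unlike for ReLU, this displacement detunes the gain of every layer. The accumulated effect on gradients is $L\sqrt{L/n}$.

Our main contributions are:

- We find the limiting law of the NTK Gram matrix at fixed $L^3/n$ (Theorem 1), and the law of the depth at which the variance leaves the critical point (Theorem 2).
- We prove that order-by-order stability does not imply stability of the network. The mean NTK of a critical GeLU network is at least $c\exp(cL/n^{1/3})$ at every depth (Theorem 3).
- We compute the NTK after a gradient step of natural size. The threshold for the kernel to move in this step is also $L\asymp n^{1/3}$ (Theorem 4).

## 2 Related Work

Criticality at infinite width goes back to Poole et al. (2016). For smooth activations, the critical NTK grows linearly with depth, and its off-diagonal entries approach one third of the diagonal (Hayou et al., 2019; Xiao et al., 2020). Theorem 1 reproduces this at $\lambda=0$.

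Roberts et al. (2022) introduced the universality classes, located the critical points of GeLU and Swish, and proposed $L/n$ as the expansion parameter. Banta et al. (2024) and Guillen et al. (2025) obtained order-by-order stability for preactivations and for the NTK. Rigorous $L/n$ laws are due to Hanin & Nica (2020) and Seleznova & Kutyniok (2022) for the ReLU NTK, and to Hanin (2022) for low-order cumulants in the tanh class. Hanin & Nica also estimate the mean first update of the NTK on one example, which is the setting of Theorem 4. Li et al. (2022) derive covariance diffusions at $L\sim n$ for activations shaped with the width.

Caesar (2026) computes the $1/n$ shift of the edge of chaos when the variance fixed point is strictly stable, a condition that fails here. Lesser & Chowdhury (2026) interpolate between the tanh and half-stable classes in mean-field theory. Seleznova (2026) finds a depth scale $\sqrt n$ in linear recurrences, where weights are shared. We know of no earlier finite-width scaling limit for the half-stable class.

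The exponent $1/3$ for a noisy map at a tangent fixed point is classical (Eckmann et al., 1981; Hirsch et al., 1982), as is the Riccati diffusion (Frisch & Lloyd, 1960). Theorem 2 is an instance of that phenomenon. Our main work concerns gradients and training, where we use the Gaussian conditioning method of Bolthausen (2014) and Bayati & Montanari (2011).

## 3 Finite-Width Networks at Criticality

We use the NTK parametrization and absorb the weight variance into the nonlinearity, so that $\sigma$ is $\sqrt{C_W}$ times the activation function. We assume that $\sigma$ is smooth and not affine, and that each of its derivatives of order at least one is bounded. For $x\in\mathbb R^{n_0}$, set

$$
\phi^{(1)}=\big(\sqrt{C_W/n_0}\,x,\ \sqrt{C_b}\big),\qquad z^{(\ell)}=W^{(\ell)}\phi^{(\ell)},\qquad \phi^{(\ell+1)}=\big(\sigma(z^{(\ell)})/\sqrt n,\ \sqrt{C_b}\big).
$$

Each $W^{(\ell)}$ has $n$ rows of independent standard Gaussians, and its last column holds the biases. The output is $f=z^{(L)}_1$. With sample indices $\alpha,\beta$, write $G^{(\ell)}_{\alpha\beta}=\phi^{(\ell)}_\alpha\cdot\phi^{(\ell)}_\beta$ and $\delta^{(\ell)}_\alpha=\partial f_\alpha/\partial z^{(\ell)}_\alpha$. The empirical NTK is

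$$
\widehat\Theta_{\alpha\beta}=\sum_{\ell=1}^L G^{(\ell)}_{\alpha\beta}\;\delta^{(\ell)}_\alpha\cdot\delta^{(\ell)}_\beta. \tag{1}
$$

Let $\langle\cdot\rangle_K$ denote the centered Gaussian average with variance $K$. The variance map and the susceptibilities are

$$
\Psi(K)=C_b+\langle\sigma^2\rangle_K,\qquad \chi_\parallel=\Psi',\qquad \chi_\perp(K)=\langle\sigma'^2\rangle_K.
$$

Gaussian integration by parts gives

$$
\langle z\sigma\sigma'\rangle_K=K\chi_\parallel,\qquad \langle z\sigma'\sigma''\rangle_K=K\chi_\perp',\qquad \langle\sigma\sigma''\rangle_K=\chi_\parallel-\chi_\perp. \tag{2}
$$

We assume **criticality at some $K^\star>0$**, meaning $\Psi(K^\star)=K^\star$ and $\chi_\parallel(K^\star)=\chi_\perp(K^\star)=1$. Besides $K^\star$, the activation enters our results only through

$$
a=\tfrac12\Psi''(K^\star),\qquad b=\chi_\perp'(K^\star),\qquad v=\langle\sigma^4\rangle_{K^\star}-\langle\sigma^2\rangle_{K^\star}^2,\qquad \kappa=\langle\sigma^2\sigma'^2\rangle_{K^\star}.
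$$

Both $v$ and $\kappa$ are positive. The fixed point is half-stable when $a\ne0$.

We fix finitely many inputs with $x_\alpha\ne\pm x_\beta$ for $\alpha\neq\beta$, normalized so that $G^{(1)}_{\alpha\alpha}=K^\star$. At infinite width, the variance is then exactly $K^\star$ in every layer and the diagonal NTK is exactly $K^\star L$.

## 4 The Scaling Limit

### 4.1 The Expansion Parameter

The new scale is already visible in the single-input recursions for the tensors $V$, $D$ and $A$ of Roberts et al. (2022) and Guillen et al. (2025). These describe, at order $1/n$, the variance of $G$, its covariance with the NTK, and the variance of the NTK. At criticality their leading increments in layer $\ell$ are $v$, $bK^\star\ell V$ and $2bK^\star\ell D$. Hence

$$
V\simeq v\ell,\qquad D\simeq\tfrac13 bvK^\star\ell^3,\qquad \frac{A}{n\,(K^\star\ell)^2}\simeq\frac{2}{15}\,b^2v\,\frac{\ell^3}{n}. \tag{3}
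$$

This calculation is not used in the proofs. It motivates the limit

$$
L\to\infty,\qquad L^3/n\to\lambda\in[0,\infty). \tag{4}
$$

### 4.2 The Law of the NTK

Let $B$ be a standard Brownian motion, and let $X$ solve

$$
dX_t=aX_t^2\,dt+\sqrt{v\lambda}\,dB_t,\qquad X_0=0, \tag{5}
$$

up to its explosion time $\tau$. For $t<\tau$, define

$$
J(t)=\exp\Big(b\int_0^tX\Big),\qquad I(t)=\int_0^tJ,\qquad \theta(t)=K^\star\int_0^t\frac{J(t)}{J(t')}\,dt'.
$$

**Theorem 1.** *In the limit (4), the networks can be coupled with $X$ so that the following hold in probability on the event $\{\tau>1\}$. The variances satisfy*

$$
\max_{\alpha,\ \ell\le L}\big|L(G^{(\ell)}_{\alpha\alpha}-K^\star)-X_{\ell/L}\big|\to0,
$$

*and for $\alpha\ne\beta$ the NTK satisfies*

$$
\frac{\widehat\Theta_{\alpha\alpha}}L\to\theta(1),\qquad \frac{\widehat\Theta_{\alpha\beta}}L\to K^\star\int_0^1\frac{J(1)}{J(t)}\,\frac{I(t)^2}{I(1)^2}\,dt.
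$$

*Proof.* See Appendices B and C. ∎

If $\lambda=0$, then $X\equiv0$, and the limits are the infinite-width values $K^\star$ and $K^\star/3$. If $\lambda>0$ and $b\ne0$, then $\theta(1)$ is not deterministic, because $X$ stays close to any given smooth path from $0$ with positive probability. Thus, for $b\neq0$, the NTK concentrates exactly when $\lambda=0$. Note that $L/n\to0$ throughout.

To first order in $\sqrt\lambda$, we have $\theta(1)/K^\star-1\simeq b\sqrt{v\lambda}\int_0^1tB_t\,dt$. This has variance $\frac2{15}b^2v\lambda$, in agreement with (3).

The next theorem shows that an explosion of $X$ corresponds to a macroscopic departure from $K^\star$.

**Theorem 2.** *Let $a\ne0$, and fix an input and a sufficiently small $\varrho>0$. In a network of unlimited depth, let $\ell_{\rm esc}$ be the first layer with $|G^{(\ell)}-K^\star|>\varrho$. As $n\to\infty$, the variable $n^{-1/3}\ell_{\rm esc}$ converges in law to the explosion time of (5) with $\lambda=1$. This time has mean*

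$$
\mathbb E\tau=\tfrac49\big(\tfrac32\big)^{2/3}\,\Gamma(\tfrac13)^2\,(a^2v)^{-1/3}.
$$

*Proof.* See Appendix B. ∎

## 5 Applications

### 5.1 Gradient Instability at Finite Width

For scale-invariant activations, the mean diagonal NTK has no finite-width corrections (Guillen et al., 2025), so at criticality it is linear in depth. The half-stable class can behave very differently. Let $-\Lambda$ be the bottom of the spectrum of

$$
H=-\frac v2\,\partial_x^2+\frac{a^2}{2v}\,x^4+(a-b)\,x\qquad\text{on }L^2(\mathbb R).
$$

**Theorem 3.** *For every real $\Lambda'<\Lambda$ there are $c>0$ and $n_*$ such that, for all $n\ge n_*$ and all $L\ge1$,*

$$
\mathbb E\,\widehat\Theta_{\alpha\alpha}\ \ge\ c\,\exp\big(\Lambda'L/n^{1/3}\big).
$$

*Proof.* See Appendix D. ∎

For GeLU, $\Lambda>0$ (Section 5.3). This does not contradict the stability theorem of Guillen et al. (2025), which concerns each order in $1/n$ separately. It shows that their conclusion does not carry over to the network at fixed width, even for the mean.

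### 5.2 NTK Evolution

Since the NTK has size $L$, the natural learning rate is $\eta/L$ with $\eta>0$ fixed. Take one gradient step on $\frac12(f(x)-y)^2$, for one of the inputs $x$ and a fixed label $y$. The new weights are

$$
\widetilde W^{(\ell)}=W^{(\ell)}+\frac\omega L\,\delta^{(\ell)}\phi^{(\ell)\top},\qquad \omega=\eta\,(y-f(x)). \tag{6}
$$

A tilde marks quantities after the step, all evaluated at $x$. Define

$$
S(t)=b\int_t^1\exp\Big(2a\int_t^{t'}X\Big)\,\theta(t')\,\frac{J(1)}{J(t')}\,dt'.
$$

This is the derivative of $\theta(1)$ with respect to a shift of $X$ at time $t$.

**Theorem 4.** *In the limit (4), in probability on $\{\tau>1\}$, we have $\tilde f-f-\omega\theta(1)\to0$ and $\nabla\tilde f\cdot\nabla f/L\to\theta(1)$, while*

$$
\frac{\widetilde\Theta-\widehat\Theta}{L}-\lambda\,\kappa\,\omega^2\int_0^1S(t)^2\,\theta(t)\,dt\ \to\ 0. \tag{7}
$$

*Proof.* See Appendix E. ∎

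The integral in (7) is positive whenever $b\ne0$. In that case the NTK is frozen in this step if and only if $\lambda=0$. For $\lambda>0$, the gradient acquires a component of comparable size that is asymptotically orthogonal to the old gradient, so the change is not a rescaling of the tangent features. To leading order in $\lambda$, the relative change of the NTK is $\kappa b^2(\tilde f-f)^2\lambda/24$.

### 5.3 The Case of GeLU

The critical point of GeLU is $K^\star=(3+\sqrt{17})/2$, with $C_W\approx1.9831$ and $C_b\approx0.1729$ (Roberts et al., 2022). Appendix F gives closed forms for $a$ and $b$, from which

$$
a\approx-1.44\times10^{-4},\qquad b=-8(4+\sqrt{17})\,a\approx9.33\times10^{-3},\qquad \Lambda>122\,(a^2v)^{1/3}.
$$

Thus all four effects occur for GeLU: a random NTK, escape from criticality, exponential growth of the mean, and NTK evolution.

## 6 Limitations

We treat plain MLPs with finitely many inputs, normalized to the critical variance. Theorem 4 covers one step on one example. We have not proved a limit for several steps or for larger batches. Theorem 3 is only a lower bound.

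The results are asymptotic, and we report no experiments. For GeLU the constants $a$ and $b$ are small, so the regime requires large networks, especially in Theorems 2 and 3. The theorems also apply to Swish, but we have verified $b\ne0$ and $\Lambda>0$ only for GeLU.

## A Conventions and Tools

Let $X_\ell=L(G^{(\ell)}_{11}-K^\star)$, fix $M$, and let $\mathcal W=\{\max_{\ell\le L}|X_\ell|\le M\}$. Under the coupling constructed in Appendix B, these events exhaust $\{\tau>1\}$ as $M\to\infty$. It therefore suffices to prove Theorems 1 and 4 on $\mathcal W$.

Estimates are uniform in $\ell\le L$ and hold on $\mathcal W$ outside an event of vanishing probability. Constants may depend on $M$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le L^\varepsilon V$ in this sense for every $\varepsilon>0$. By (4), $n^{-1/2}\lesssim L^{-3/2}$.

We usually drop the layer index $\ell$, and a subscript $+$ refers to layer $\ell+1$. Products of vectors are entrywise, $\sigma$ stands for $\sigma(z)$, and $[w]=n^{-1}\sum_iw_i$. We pass between $\mathbb R^n$ and $\mathbb R^{n+1}$ by appending a zero or dropping the bias coordinate.

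We use three standard tools.

**(T1) Concentration.** Given the earlier layers, the rows $(z_{i,\alpha})_\alpha$ are independent $\mathcal N(0,G)$ vectors. Let $F$ be a polynomially bounded function of such a row and of further independent standard Gaussians. Then $[F]$ differs from its conditional mean by $O_\prec(n^{-1/2})$. This follows from the Marcinkiewicz–Zygmund inequality, Markov's inequality and a union bound over layers.

**(T2) Martingales.** Suppose that increments are conditionally centered Gaussians, with conditional variances at most deterministic numbers $s_k^2$ up to a stopping time. Then their stopped sum over any interval is $\prec(\sum s_k^2)^{1/2}$, where the sum runs over that interval.

**(T3) Conditioning** (Bolthausen, 2014; Bayati & Montanari, 2011). Suppose a standard Gaussian matrix $W$ and its transpose have been applied to adaptively chosen vectors. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the respective spans. Given all the results, $\Pi'W\Pi$ has the law of $\Pi'W'\Pi$, with $W'$ an independent copy. A new product therefore contains a projected Gaussian vector. By adding independent components, we take this to be the projection of a full standard Gaussian vector, independent of everything revealed earlier. We call such a vector *fresh*.

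By (T1) and (2), we have $G_+=G+O_\prec(L^{-3/2})$ for the first input, and

$$
\widehat\chi:=[\sigma'^2]=1+\frac{bX_\ell}L+O_\prec(L^{-3/2}),\qquad T:=\frac{[z\sigma\sigma']}{G_+}=1+\frac{2aX_\ell}L+O_\prec(L^{-3/2}). \tag{8}
$$

## B The Forward Pass

**Lemma 1.** *The process $X_{\lceil tL\rceil}$, stopped on leaving a bounded interval, converges in law to the stopped solution of (5). The same holds for any convergent sequence of starting points, with the corresponding initial condition in (5).*

*Proof.* The sequence $G^{(\ell)}$ is a Markov chain. Given $G$, the next value has mean $\Psi(G)$, variance $(v+O(|G-K^\star|))/n$, and fourth central moment $O(n^{-2})$. For bounded $X_\ell$, the increment of $X_\ell$ therefore has mean $(aX_\ell^2+o(1))/L$, variance $(v\lambda+o(1))/L$, and fourth moment $O(L^{-2})$. After a cutoff outside the interval, these are the hypotheses of the diffusion approximation theorem for Markov chains (Ethier & Kurtz, 1986, Section 7.4). ∎

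Apply Skorokhod's representation theorem jointly to the paths stopped at all integer levels. This gives a coupling with $\max_{\ell\le L}|X_\ell-X_{\ell/L}|\to0$ on $\{\tau>1\}$.

*Proof of Theorem 2.* Take $L=\lceil n^{1/3}\rceil$ as the unit of depth. After rescaling time by $(a^2v)^{1/3}$ and rescaling space, (5) becomes $dX=X^2dt+dB$. By Feller's test it explodes to $+\infty$, and the mean explosion time is

$$
2\int_0^\infty\!dy\int_{-\infty}^y\!dx\;e^{2(x^3-y^3)/3}.
$$

The regions $x<0$ and $x>0$ each contribute $(3/2)^{2/3}\Gamma(1/3)^2/9$ to the double integral. This gives the stated mean.

Put $y=\operatorname{sgn}(a)(G-K^\star)$. By Lemma 1, it remains to bound the time needed to go from $y\ge M/L$ to $y>\varrho$. Choose $\varrho$ so that the drift of $y$ is at least $|a|y^2/2$ on $[0,\varrho]$.

Start at $y\le\varrho$ and run for $\lceil16/(|a|y)\rceil$ layers, stopping on exit from $[y/2,\varrho]$. By Doob's inequality, the martingale part stays below $y/2$ in modulus, except with probability $O(1/(ny^3))$. In that case the chain exceeds $\varrho$ or ends above $2y$. Summing over successive doublings, escape takes $O(L/M)$ layers, except with probability $O(M^{-3})$. Now let $M\to\infty$. ∎

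For $\alpha\ne\beta$, put $Q=G_{\alpha\alpha}+G_{\beta\beta}-2G_{\alpha\beta}$ and $R=G_{\alpha\alpha}-G_{\beta\beta}$. Let $c_0=\langle\sigma''^2\rangle_{K^\star}/4>0$.

**Lemma 2.** *We have $R\prec L^{-3/2}$ and $Q\lesssim1/\ell$. Moreover, $c_0LQ^{(\lceil tL\rceil)}\to J(t)/I(t)$ uniformly on compact subsets of $(0,1]$.*

*Proof.* Stop when some input has $|G_{\alpha\alpha}-K^\star|>2M/L$. The bound on $R$ will show that this does not happen on $\mathcal W$.

Let $\bar K=(G_{\alpha\alpha}+G_{\beta\beta})/2$ and $F\in\{\sigma,\sigma'\}$. By Gaussian integration by parts, $\langle(F(z_\alpha)-F(z_\beta))^2\rangle$ is a smooth function of $(\bar K,Q,R)$ on the closed cone of covariances. It is even in $R$. Expanding first in $R$ and then in $Q$ gives

$$
\big\langle(F(z_\alpha)-F(z_\beta))^2\big\rangle=Q\langle F'^2\rangle_{\bar K}-\tfrac14Q^2\langle F''^2\rangle_{\bar K}+O(R^2+Q^3). \tag{9}
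$$

For $F=\sigma$ this is the conditional mean of $Q_+$. Since $\sigma$ is Lipschitz, the fluctuation of $Q_+$ is $O_\prec(Qn^{-1/2})$.

At $\bar K=K^\star$ and $R=0$, Mehler's formula writes this mean as $2\sum_kw_k(1-\rho^k)$ with $\rho=1-Q/(2K^\star)$. Here $w_k\ge0$, $\sum_kkw_k=K^\star$, and $w_k>0$ for some $k\ge2$. The mean is therefore strictly less than $Q$ for $Q>0$, and positive for $|\rho|<1$. Using (9) for small $Q$ and continuity for the other values, we obtain

$$
Q_+\le Q-cQ^2+C/L^2.
$$

Induction gives $Q\lesssim1/\ell$.

Next, $R_+$ equals $(1+O(1/L))R$ plus a martingale increment of conditional variance $O(Q/n)$. Doob's and Gronwall's inequalities show that $\max_\ell|R|$ is of order at most $\sqrt{(\log L)/n}$ in probability. Hence $R\prec L^{-3/2}$.

Fix a large $\ell_0$. Since $x_\alpha\ne\pm x_\beta$, the variable $Q^{(\ell_0)}$ converges to a positive constant. For $\ell\ge\ell_0$, and as long as $1/Q\le L^{3/2}$, equation (9) gives

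$$
\frac1{Q_+}=\frac1Q\Big(1-\frac{bX_\ell}L+O(\ell^{-2})+o(1/L)\Big)+c_0.
$$

Thus $1/Q=O(\ell)$, so the restriction is never reached. Solving this linear recursion gives $1/(LQ^{(\lceil tL\rceil)})\to c_0I(t)/J(t)$. ∎

By Lemma 2, (8) holds for every input. For $\alpha\ne\beta$, equation (9) with $F=\sigma'$ gives

$$
[\sigma'_\alpha\sigma'_\beta]=1+bX_\ell/L-2c_0Q+O(\ell^{-2})+o(1/L). \tag{10}
$$

## C The Backward Pass and Proof of Theorem 1

Consider first one input. Put $\gamma=|\delta|$, $\beta=\delta\cdot z$ and $u=W_+^\top\delta_+$, so that $\delta=\sigma'u/\sqrt n$. Reveal the forward pass and then the backward pass. Let $\Pi$ project off $\phi_+$. By (T3), with $g$ fresh,

$$
u=\gamma_+\Pi g+\frac{\beta_+}{G_+}\phi_+=\gamma_+g+\nu\sigma,\qquad \nu=\frac{\beta_+-\gamma_+\,g\cdot\phi_+}{G_+\sqrt n}. \tag{11}
$$

**Lemma 3.** *We have $\beta\prec\sqrt L$, $\nu\prec\sqrt{L/n}$ and $\gamma^2=J(1)/J(\ell/L)+o(1)$.*

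*Proof.* At layer $L$, $\gamma=1$ and $\beta=f\prec1$. Go backward, and stop when $\gamma$ exceeds a large constant. From (11),

$$
\beta=T\beta_++\gamma_+\,(z\sigma')\cdot\Pi g/\sqrt n.
$$

Products of the factors $T$ are bounded and are determined by the forward pass. So (T2) gives $\beta\prec\sqrt L$, and the bound on $\nu$ follows. Then (T1) gives

$$
\gamma^2=[\sigma'^2u^2]=\widehat\chi\,\gamma_+^2+O_\prec(L^{-3/2}).
$$

With (8), this proves the claim and shows that the stopping does not occur. ∎

*Proof of Theorem 1.* Let $w$ be a function of $W^{(1)},\dots,W^{(\ell)}$ with $|w|\lesssim\sqrt n$. The vector $g$ in (11) comes from $W^{(\ell+1)}$ and is independent of these matrices. Hence, for $\ell<L$,

$$
w\cdot\delta_\alpha\prec1+\sqrt n\,|\nu|\prec\sqrt L.
$$

Take $w=W^{(\ell)}e$, where $e$ runs over an orthonormal basis of the span of the vectors $\phi^{(\ell)}$ of all inputs. It follows that the projection of $W^{(\ell)\top}\delta^{(\ell)}_\alpha$ onto this span has norm $\prec\sqrt L$. At $\ell=L$ the same bound is immediate.

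Now reveal the forward passes of all inputs before the backward passes. By (T3), $u_\alpha=U_\alpha+w_\alpha$. The rows of $U$ are conditionally independent centered Gaussians with covariance $\delta_{+,\alpha}\cdot\delta_{+,\beta}$. The vector $w_\alpha$ has norm $\prec\sqrt L$ and lies in a space of bounded dimension fixed by the forward passes. All terms of $[\sigma'_\alpha\sigma'_\beta u_\alpha u_\beta]$ that involve $w_\alpha$ or $w_\beta$ are therefore $\prec L/n$. Consequently

$$
\delta_\alpha\cdot\delta_\beta=[\sigma'_\alpha\sigma'_\beta]\;\delta_{+,\alpha}\cdot\delta_{+,\beta}+O_\prec(L^{-3/2}).
$$

For $\alpha\ne\beta$ and $\ell=\lceil tL\rceil$ with $t>0$, equation (10) and Lemma 2 give

$$
\delta_\alpha\cdot\delta_\beta\to\frac{J(1)}{J(t)}\exp\Big(-2\int_t^1\frac JI\Big)=\frac{J(1)}{J(t)}\frac{I(t)^2}{I(1)^2},\qquad G_{\alpha\beta}\to K^\star.
$$

The diagonal case is Lemma 3. The summands in (1) are uniformly bounded, so the theorem follows. ∎

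## D Proof of Theorem 3

Let $\pi_\ell=n^{-1}\operatorname{tr}(\operatorname{diag}(\sigma'^2)\,\Pi)\ge0$, so that $\pi_\ell=\widehat\chi+O(1/n)$. Averaging (11) over $g$ shows that the conditional mean of $\gamma^2$ is at least $\pi_\ell\gamma_+^2$. Keeping only the first term of (1), we get

$$
\mathbb E\,\widehat\Theta_{\alpha\alpha}\ge K^\star\,\mathbb E\prod_{\ell<L}\pi_\ell. \tag{12}
$$

The conditional law of $(\pi_\ell,G^{(\ell+1)})$ given the past depends only on $G^{(\ell)}$.

Consider (5) with $\lambda=1$, started at $x$. On paths that stay bounded, Girsanov's theorem turns the weight $\exp(b\int_0^tX)$ into the weight

$$
\exp\Big(\frac{a(X_t^3-x^3)}{3v}-\int_0^t\Big(\frac{a^2X^4}{2v}+(a-b)X\Big)\Big)
$$

for Brownian motion with variance $v$ per unit time. Up to the boundary factor, this is the Feynman–Kac weight of $H$.

Choose a bounded open interval $U\ni0$ on which the lowest Dirichlet eigenvalue of $H$ is below $-\Lambda'$. Choose a compact interval $U'\subset U$ with $0$ in its interior. Since the Dirichlet ground state is positive, the eigenfunction expansion provides $t_0$ such that, for all $x\in U'$,

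$$
\mathbb E_x\Big[e^{b\int_0^{t_0}X};\ X_{[0,t_0]}\subset U,\ X_{t_0}\in\operatorname{int}U'\Big]\ge2e^{\Lambda't_0}.
$$

The functional inside the expectation is nonnegative and lower semicontinuous.

Divide the layers into blocks of length $N=\lfloor t_0n^{1/3}\rfloor$. Apply Lemma 1 and (8) to one block, with $n^{1/3}$ as the unit of depth. The portmanteau theorem and compactness of $U'$ give the following for all large $n$. From any starting point $n^{1/3}(G-K^\star)\in U'$, the expectation of $\prod\pi_\ell$ over the block, restricted to ending in $U'$, is at least $\exp(\Lambda'Nn^{-1/3})$. The same argument bounds the expectation over an incomplete block below by a positive constant. The Markov property and (12) finish the proof. ∎

## E Proof of Theorem 4

Given the earlier layers, $f$ is Gaussian with variance $K^\star+o(1)$. Discarding an event of arbitrarily small probability, we may assume $|\omega|\asymp1$. We reveal four passes in order: forward and backward at $W$, then forward and backward at $\widetilde W$. The first two are described by (11) and Lemma 3.

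### E.1 The Second Forward Pass

Write $\tilde\phi-\phi=r\phi+de$, where $d\ge0$ and $e\perp\phi$ is a unit vector. By (T3), $We$ equals a fresh vector $h$ plus a multiple of $\delta$. Together with (6), this gives

$$
\Delta z:=\tilde z-z=rz+dh+s\sqrt n\,\delta \tag{13}
$$

for a scalar $s$. The scalars $r$ and $d$ are known before $h$ is drawn. In layer 1, $r=d=0$ and $h$ is an auxiliary Gaussian vector. For $\ell<L$ we have $\sqrt n\,\delta=\sigma'u$.

After inserting (11) and (13), the empirical means below become finite combinations of the means in (T1), up to Taylor remainders. The random scalars appear only as coefficients, so their dependence on $g$ and $h$ is harmless. For polynomially bounded $F$, we obtain $[F(z)u^jh^k]=O(1)$ and

$$
[F(z)u^jh^k]\prec\begin{cases}n^{-1/2},&k\text{ odd},\\ \sqrt{L/n}\lesssim1/L,&j\text{ odd},\end{cases}\qquad [\sigma\sigma''h^2]=O(1/L). \tag{14}
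$$

The last bound uses (2) and $\chi_\parallel(K^\star)=\chi_\perp(K^\star)$.

Define the overlap $P=\delta\cdot\Delta z$ and the scales

$$
\bar s=\frac{\ell}{L\sqrt n}\lesssim L^{-3/2},\qquad \bar d=\bar s\sqrt\ell\lesssim\frac1L.
$$

**Lemma 4.** *We have $r\prec\bar s$, $|s|\asymp\bar s$ and $d\prec\bar d$. With $t=\ell/L$,*

$$
P=\sqrt n\,s\gamma^2+o(1)=\omega\,\theta(t)\frac{J(1)}{J(t)}+o(1),\qquad \big|e_+-\sigma'h/\sqrt n\big|\prec\ell^{-1/2}. \tag{15}
$$

*Proof.* Stop at the first layer where one of the bounds $|r|,|s|\le L^{0.01}\bar s$ and $d\le L^{0.01}\bar d$ fails. We prove the stronger bounds up to and including that layer, so it is never reached.

Before stopping, (14) gives

$$
[\sigma''u\,\Delta z^2]\prec L^{0.02}\bar s^2,\qquad [\sigma\sigma''\Delta z^2]\prec L^{0.02}\bar s^2,\qquad [\sigma'\sigma''\Delta z^3]\prec L^{0.03}\bar d^2\bar s.
$$

By Hölder's inequality, Taylor remainders of order $k$ have empirical mean $O((L^{0.01}\bar d)^k)$.

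Put $\Delta\sigma=\sigma(\tilde z)-\sigma(z)$. The following identities are exact:

$$
P_+=\sqrt n\,[u\Delta\sigma]+\frac\omega L\gamma_+^2G_+(1+r_+),\qquad G_+r_+=[\sigma\Delta\sigma],\qquad d_+^2=[\Delta\sigma^2]-G_+r_+^2.
$$

Expand $\Delta\sigma$ to second order and put $\zeta=\sigma'(rz+s\sigma'u)$. The estimates above give

$$
P_+=P+\frac\omega L\gamma_+^2G_+(1+r_+)+O(L^{-1.4}), \tag{16}
$$

$$
r_+=Tr+\frac{d\,[\sigma\sigma'h]}{G_+}+O_\prec\Big(\frac{|s|+\bar s}L\Big), \tag{17}
$$

$$
d_+^2=[\sigma'^2h^2]\,d^2+\frac{|\Pi\zeta|^2}n+o(\bar s^2). \tag{18}
$$

Summing (16) gives $P=(1+o(1))\,\omega K^\star L^{-1}\sum_{k\le\ell}(\gamma^{(k)})^2$, which has size $\ell/L$. By (13),

$$
\sqrt n\,s\gamma^2=P-r\beta-d\,h\cdot\delta=P+o(\ell/L).
$$

With Lemma 3, this proves the claims about $s$ and $P$ before stopping.

The second term in (17) is a Gaussian martingale increment. By (T2), its sum is $\prec L^{0.01}\bar d\sqrt{\ell/n}=o(\bar s)$. Gronwall's inequality then gives $r\prec\bar s$.

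In (18), $[\sigma'^2h^2]=1+O(1/L)$ and $|\Pi\zeta|^2/n\prec\bar s^2$. For a lower bound, test against $\sigma'^2g/\sqrt n$. This vector has norm $O(1)$, and its inner product with $\phi_+$ is $o(1)$. Moreover,

$$
[\sigma'^2g\,\zeta]=s\gamma_+\langle\sigma'^4\rangle_{K^\star}+o(\bar s).
$$

Hence $|\Pi\zeta|^2/n\gtrsim\bar s^2$. Summing (18) gives $\bar d\lesssim d\prec\bar d$ for $\ell\ge2$. The bounds on $r$ and $d$ include the stopping layer, and the argument for $s$ then applies there too.

Finally, $d_+e_+=d\,\sigma'h/\sqrt n+O_\prec(\bar s)$ in norm. Since $|\sigma'h|/\sqrt n=1+O(1/L)$ and $d_+\gtrsim\bar s\sqrt\ell$, the last claim in (15) follows. ∎

At layer $L$ we have $P=\tilde f-f$. This proves the first assertion of Theorem 4.

### E.2 The Second Backward Pass

Write $\tilde\delta=\mu\delta+p$ with $p\perp\delta$, and put

$$
m=|p|,\qquad Z=p\cdot z,\qquad Y=p\cdot h.
$$

At layer $L$, $\mu=1$ and $p=0$. By (T3) and (6),

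$$
\widetilde W_+^\top\tilde\delta_+=\mu_+u+m_+h'+\widehat Z\phi_++Y_+e_+,\qquad \widehat Z=\frac{Z_+}{G_+}+\frac\omega L\mu_+\gamma_+^2,
$$

where $h'$ is a fresh vector projected off $\phi_+$ and $e_+$. Let $\tilde\sigma'=\sigma'(\tilde z)$. Then $\tilde\delta=\mu_+\delta+q$, where $q$ is the sum of

$$
q_1=\frac{\mu_+(\tilde\sigma'-\sigma')u}{\sqrt n},\qquad q_2=\frac{m_+\tilde\sigma'h'}{\sqrt n},\qquad q_3=\frac{\widehat Z\sigma\tilde\sigma'}n,\qquad q_4=\frac{Y_+\tilde\sigma'e_+}{\sqrt n}.
$$

Go backward, and stop when one of the bounds $|\mu|\le2$, $m\le L^{0.01}$, $|Z|\le L^{1.01}$, $|Y|\le L^{0.1}$ fails. As before, we will improve each of them.

Put $k=\tilde\sigma'h/\sqrt n$. By (14) and Lemma 4, $|k|^2=1+O(1/L)$ and $|k-e_+|\prec\ell^{-1/2}$. Before stopping, the inner products of the $q_i$ are as follows.

| | with $\delta$ | with $z$ | with $h$ |
|---|---|---|---|
| $q_1$ | $O(L^{-1.4})$ | $\mu_+K^\star bP+o(1)$ | $O_\prec(1/L)$ |
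| $q_2$ | $O(L^{-1.4})$ | $N$ | $N'$ |
| $q_3$ | $O(L^{-1.4})$ | $TZ_++o(1)$ | $\widehat Z[\sigma\sigma'h]+O_\prec(L^{-0.99})$ |
| $q_4$ | $O(L^{-1.4})$ | $O_\prec(L^{0.1}\ell^{-1/2})$ | $(k\cdot e_+)Y_+$ |

Here $N$ and $N'$ are conditionally centered Gaussians. We verify the rows in turn.

*Row 1.* Expand $\tilde\sigma'-\sigma'$ and use (14). For the first entry, $[(\tilde\sigma'-\sigma')\sigma'u^2]\prec\bar s+\bar d^2$. For the second,

$$
\sqrt n\,[(\tilde\sigma'-\sigma')uz]=\sqrt n\,s\,[z\sigma'\sigma''u^2]+O_\prec(L^{-1/2})=K^\star bP+o(1),
$$

by (2) and (15). For the third, note that $[\sigma''uh^2]=\gamma_+[\sigma''gh^2]+\nu[\sigma\sigma''h^2]\prec n^{-1/2}$. Thus $[\sigma''uh\Delta z]\prec\bar d/\sqrt n$. Also $[\sigma'''uh\Delta z^2]\prec\bar d\bar s$, and the remainder is $\prec\bar d^3$. After multiplication by $\sqrt n$, each of these is $\prec1/L$.

*Row 2.* The three conditional variances are $O(m_+^2/n)$, $O(m_+^2)$, and at most $m_+^2|k-e_+|^2\prec m_+^2/\ell$. The last bound uses $h'\perp e_+$.

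*Row 3.* By (14),

$$
[\sigma\tilde\sigma'\sigma'u]\prec1/L,\qquad [z\sigma\tilde\sigma']=G_+T+O_\prec(L^{-3/2}),\qquad [\sigma\tilde\sigma'h]=[\sigma\sigma'h]+O_\prec(L^{-2}).
$$

*Row 4.* The first entry follows from Cauchy–Schwarz. The second follows from (15) and $[z\tilde\sigma'\sigma'h]\prec1/L$. The third is exact.

We now solve the four recursions.

**The coefficient $\mu$.** We have $\mu=\mu_++q\cdot\delta/\gamma^2$ and $p=q-(q\cdot\delta)\delta/\gamma^2$. The first column gives $\mu=1+o(1)$. It also gives

$$
Z=q\cdot z+o(1),\qquad Y=q\cdot h+o(1/L),\qquad m^2=|q|^2+o(1/L).
$$

**The overlap $Z$.** The second column gives

$$
Z=TZ_++K^\star bP+N+o(1)+O_\prec(L^{0.1}\ell^{-1/2}).
$$

By (T2), the last three terms contribute $o(L)$ to the solution. With (8) and (15), we obtain

$$
\frac{Z}{L}=K^\star\omega S(t)+o(1),\qquad \frac{\widehat Z}L=\omega S(t)+o(1). \tag{19}
$$

The recursion also shows that the total variation of $\widehat Z$ over the layers is $\prec L^{1.01}$.

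**The overlap $Y$.** The third column gives

$$
Y=(k\cdot e_+)Y_++\widehat Z[\sigma\sigma'h]+N'+O_\prec(L^{-0.99}).
$$

The factors $k\cdot e_+$ are known before this pass. Their moduli are at most $1+O(1/L)$, and

$$
2\,k\cdot e_+=1+|k|^2-|k-e_+|^2=2+O_\prec(1/\ell).
$$

Their running products are therefore bounded and have total variation $\prec1$. By (T2), the terms $N'$ contribute $O_\prec(L^{0.01})$ to $Y$.

The terms $\widehat Z[\sigma\sigma'h]$ are not martingale increments, because $\widehat Z$ depends on $h$. However, (T2) shows that the partial sums of $[\sigma\sigma'h]$ alone are $\prec\sqrt{L/n}\lesssim1/L$. Summation by parts then bounds their contribution by $O_\prec(L^{1.01}/L)$. Hence $Y\prec L^{0.01}$.

**The norm $m$.** We have $|q_1|+|q_4|\prec1/L$, and

$$
|q_2|^2=m_+^2\big(\widehat\chi+O_\prec(L^{-3/2})\big),\qquad |q_3|^2=(\kappa+o(1))\,\widehat Z^2/n.
$$

The vector $q-q_2$ is known before $h'$ is drawn, so $q_2\cdot(q-q_2)\prec m_+|q-q_2|/\sqrt n=o(1/L)$. With (19) and $L^3/n\to\lambda$, this gives

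$$
m^2=\widehat\chi\,m_+^2+\frac{\lambda\kappa\,\omega^2S(t)^2+o(1)}L.
$$

By (8), the solution is

$$
m^2=\lambda\kappa\,\omega^2\int_t^1\frac{J(t')}{J(t)}S(t')^2\,dt'+o(1). \tag{20}
$$

All four provisional bounds have now been improved, so the stopping does not occur.

By Lemma 4, both $|\tilde\phi|^2$ and $\tilde\phi\cdot\phi$ equal $K^\star+o(1)$. Therefore

$$
\frac{\nabla\tilde f\cdot\nabla f}L=\frac{K^\star}L\sum_\ell\mu\gamma^2+o(1)=\theta(1)+o(1),\qquad \frac{\widetilde\Theta-\widehat\Theta}L=\frac{K^\star}L\sum_\ell m^2+o(1).
$$

Inserting (20) and exchanging the two integrals gives (7). ∎

## F The GeLU Constants

Let $\sigma=\sqrt{C_W}\,z\Phi(z)$, with $\Phi$ the standard normal distribution function. The Gaussian orthant formula and integration by parts give

$$
\langle\Phi^2\rangle_K=\frac14+\frac1{2\pi}\arcsin\frac K{1+K},\qquad \langle z\Phi\Phi'\rangle_K=\frac K{2\pi(1+K)\sqrt{1+2K}},\qquad \langle z^2\Phi'^2\rangle_K=\frac K{2\pi(1+2K)^{3/2}}.
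$$

We also have $\langle\sigma^2\rangle_K=C_WK\langle\Phi^2+2z\Phi\Phi'\rangle_K$ and $\chi_\perp=C_W\langle(\Phi+z\Phi')^2\rangle_K$. Put $w(K)=C_W/\big(2\pi(1+K)^2(1+2K)^{5/2}\big)$. Differentiating gives

$$
\chi_\parallel-\chi_\perp=w(K)\,K(1+2K)(2+3K-K^2),\qquad \chi_\perp'=w(K)\,(4+12K+9K^2-K^3).
$$

Thus $K^\star$ is the positive root of $K^2=3K+2$. The condition $\chi_\perp(K^\star)=1$ fixes $C_W$, and then $C_b=C_WK^\star\langle z^2\Phi'^2\rangle_{K^\star}>0$. Reducing with $K^2=3K+2$ yields

$$
b=w(K^\star)(16+28K^\star),\qquad a=-\tfrac12w(K^\star)K^\star,\qquad b/a=-8(4+\sqrt{17}).
$$

Finally, the substitution $x=(v/|a|)^{1/3}y$ gives

$$
H=(a^2v)^{1/3}\Big(-\tfrac12\partial_y^2+\tfrac12y^4-(33+8\sqrt{17})\,y\Big).
$$

The potential in parentheses is convex and is below $-123.9$ at $y=2$ and $y=4$, hence on all of $[2,4]$. The lowest sine mode on this interval has kinetic energy $\pi^2/8<1.3$. The variational principle gives $\Lambda>122\,(a^2v)^{1/3}$.
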